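# Optimal and Efficient Risk-Sensitive Reinforcement Learning from Corrupted Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of a static conditional value-at-risk (CVaR) objective from $K$ trajectory comparisons, at most $C$ of which are flipped by an adversary. For $d$-dimensional linear rewards, risk level $\alpha$ and a link of slope at least $\kappa$, Ni and Lai proved the regret bound $\widetilde O\big(\frac d\kappa\sqrt{K/\alpha}+\frac{dC}{\kappa\alpha}\big)$, using a planning oracle that is NP-hard to implement. Under the same assumptions, we replace $1/\kappa$ in the first term by $1/\sqrt{\mathcal I}$, where $\mathcal I\ge4\kappa^2$ is the least Fisher information of a comparison. For self-concordant links we give a polynomial-time algorithm, whose leading term also has $\sqrt{d\min\{d,H\}}$ in place of $d$ for horizon $H$. For the logistic link with $H\ge d$, these results and matching lower bounds give the minimax regret
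$$\widetilde\Theta\Big(\min\Big\{K,\ d\sqrt{\tfrac{K}{\kappa\alpha}}+\tfrac{dC}{\kappa\alpha}\Big\}\Big)$$
for all $K$ and $C$, attained in polynomial time. With an unknown kernel on $S$ states and $A$ actions, we reduce the leading transition cost from $HS\sqrt{AK}/\alpha$ to the optimal $\sqrt{HSAK/\alpha}$.

## I. Introduction

In reinforcement learning from human feedback (RLHF), the agent infers its reward from comparisons of trajectories. Static CVaR scores a policy by the worst $\alpha$ fraction of its returns. Comparisons involving that fraction are scarce, and an adversary can spend its whole budget on them.

Ni and Lai [1] formulated this problem with one comparison per episode against a fixed reference trajectory. For known transitions and normalized rewards, their main theorem gives regret
$$\widetilde O\Big(\frac d\kappa\sqrt{\frac K\alpha}+\frac{dC}{\kappa\alpha}\Big)\tag{1}$$
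up to lower-order terms. Unknown transitions add $\widetilde O\big(\frac H\alpha(SA+S\sqrt{AK})\big)$.

This leaves three questions. The first is whether both terms of (1) need the factor $1/\kappa$, which for the logistic link is exponential in the reward scale. The second is whether the rate is attainable efficiently, since the planning problem of [1] contains MAX-CUT (Remark IV.1). The third is the true cost of learning the transitions.

**Our contribution:** We answer these questions with an audited-design algorithm, AD-CVaR-RLHF. Write $D=\min\{d,H\}$.

1. For every link allowed in [1], the regret is
$$\widetilde O\Big(\underbrace{d\sqrt{\frac{K}{\mathcal I\alpha}}}_{\text{label noise}}+\underbrace{\frac{dC}{\kappa\alpha}}_{\text{label flips}}\Big)$$
up to a lower-order term. Thus Fisher information governs the cost of noise, and slope governs the cost of flips. This bound is never worse than (1). For the logistic link it turns $1/\kappa$ into $1/\sqrt\kappa$ in the first term.
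2. For self-concordant links, including the logistic and probit links, the algorithm runs in polynomial time. Its noise term is $\sqrt{dDK/(\mathcal I\alpha)}$, and its flip term remains linear in $dC$.
3. Unknown transitions add $\widetilde O(\sqrt{HSAK/\alpha}+H^2S^2A/\alpha)$, with no loss of efficiency.
4. We prove lower bounds for the three leading terms. The two that involve labels hold for each continuously differentiable link separately.

**Related work:** In *corruption-robust learning*, our uncertainty weights are those of He et al. [2], which were applied to comparisons in [3] and [1]. Di, He and Gu [3] prove that $d(\sqrt K+C)/\kappa$ is optimal for dueling bandits by using a link of constant slope. For the logistic link, with both arms chosen by the learner, they remove $\kappa$ from the leading term. We show that a fixed reference makes $1/\sqrt\kappa$ unavoidable.

Kim, Lee and Yun [4] obtain curvature-adaptive bounds for corrupted self-concordant generalized linear bandits. Their estimator is efficient, but they still require optimistic arm selection. Di and Gu [5] obtain $\sqrt{dK\log N}+dC$ for linear bandits by maintaining a distribution on all $N$ arms. Neither work treats CVaR.

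In *efficient preference-based learning*, randomized exploration avoids optimistic planning at the price of a higher power of $d$, for clean labels and expected return [7], [8]. The closest precursors of our audit are the Gaussian-width designs of [9], [10], which compare simulated errors with estimated gaps. We adapt that idea to flips, a nonlinear link and a tail objective.

For *CVaR with numerical rewards*, Wang, Kallus and Sun [11] obtained the leading term $\sqrt{SAK/\alpha}$ under a density assumption. Chen [12] removed that assumption through a self-bounding property of the shortfall variance, which we also use.

**Outline:** Sections II and III set up the problem, and Section IV gives the algorithm. Sections V and VI contain the upper bounds, and Section VII the lower bounds. Section VIII concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Episodic Markov Decision Processes

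The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and kernels $P^\star_h$. Let $\mathcal T$ be the set of all sequences $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ that begin at the initial state. Policies may be randomized and history dependent. We write $\mathbb E_{P,\pi}$ for expectation over the trajectory generated by kernel $P$ and policy $\pi$.

### B. Static CVaR

For $\alpha\in(0,1]$ and a random variable $X\in[-B,B]$,
$$\operatorname{CVaR}_\alpha(X)=\max_{|b|\le B}\Big\{b-\tfrac1\alpha\mathbb E(b-X)^+\Big\}=\min_{0\le q\le1/\alpha,\ \mathbb Eq=1}\mathbb E[qX].\tag{2}$$
The second form gives, for every $t\ge0$,
$$|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(X')|\le t+\tfrac1\alpha\mathbb E(|X-X'|-t)^+.\tag{3}$$

### C. Concentration Inequalities

We use three standard facts. Here $\mathbb E_k$ denotes expectation given the past.

- **(C1)** For adapted $X_k\in[0,b]$, each of $\sum\mathbb E_kX_k\le2\sum X_k+2bx$ and $\sum X_k\le2\sum\mathbb E_kX_k+2bx$ holds with probability at least $1-e^{-x}$.
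- **(C2)** For martingale differences with $|X_k|\le1/t$, with probability at least $1-e^{-x}$, all partial sums satisfy $\sum X_k\le t\sum\mathbb E_kX_k^2+x/t$.
- **(C3)** For independent centered $X_i$ with $|X_i|\le b$ and total variance $V$, we have $|\sum X_i|\le\sqrt{2Vx}+2bx/3$ with probability at least $1-2e^{-x}$.

## III. Model and Problem Formulation

### A. Rewards and Comparisons

The first two assumptions are those of [1].

**Assumption III.1 (Linear reward).** Features $\phi_h(s,a)\in\mathbb R^d$ and a feasible reference trajectory $\tau_0$ are known. The vector $z(\tau)=\sum_h[\phi_h(s_h,a_h)-\phi_h(s_{0,h},a_{0,h})]$ has Euclidean norm at most one on $\mathcal T$. The return relative to the reference is $r^\star(\tau)=z(\tau)^\top\theta^\star$. The unknown $\theta^\star$ belongs to a known compact convex set $\Theta$ inside the ball of radius $B$.

A score is *attainable* if it equals $z(\tau)^\top\theta$ for some $\tau\in\mathcal T$ and $\theta\in\Theta$.

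**Assumption III.2 (Link).** The known link $\sigma:\mathbb R\to[0,1]$ is differentiable and strictly increasing, with $\sigma(x)+\sigma(-x)=1$. At attainable scores, $0<\kappa\le\sigma'\le1$.

Let $\mathcal I\ge4\kappa^2$ be a known number such that
$$\frac{\sigma'(x)^2}{\sigma(x)(1-\sigma(x))}\ge\mathcal I\quad\text{at all attainable }x.$$
This is not an extra assumption, because $4\kappa^2$ always qualifies. Taking $x=0$ shows that $\mathcal I\le4$.

Only the efficient variant needs the next condition.

**Assumption III.3 (Self-concordance).** For a known $\mu\ge1$, we have $|\sigma''|\le(\mu/B)\sigma'$ at attainable scores.

The logistic link satisfies it with $\mu=\max\{1,B\}$, and the probit link with $\mu=\max\{1,B^2\}$.

### B. Adversarial Corruption

In episode $k$ the learner executes $\pi_k$ and observes $\tau_k$. Put $z_k=z(\tau_k)$. The clean label is $L_k=\mathbf 1\{\omega_k\le\sigma(z_k^\top\theta^\star)\}$, where $\omega_k$ is a fresh uniform variable. Transitions also use fresh randomness.

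The adversary sees the past, $\tau_k$ and $L_k$, and may randomize. It reports a bit $O_k$ to the learner. On every path, $O_k\ne L_k$ for at most $C$ episodes. As in [1], $C$ is known.

### C. Regret Formulation

Let $J(\pi)$ be the CVaR of $r^\star$ under $(P^\star,\pi)$. Define $J^\star=\max_\pi J(\pi)$, $\Delta(\pi)=J^\star-J(\pi)$ and
$$\operatorname{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k)\le2BK.$$
For $\delta\in(0,1)$, put $\iota=\log\big(8dHSAK(B+1/B)/(\kappa\delta)\big)$. The notation $\widetilde O$ hides only absolute constants and powers of $\iota$.

## IV. AD-CVaR-RLHF Algorithm

The algorithm runs in phases with a decreasing accuracy $\epsilon$. Within a phase, it forms test vectors that represent possible estimation errors. It asks a planner whether any of them could distort the value of a good policy, and if so it executes that policy. The labels of a phase influence decisions only after every test has passed.

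There are two variants: G for general links and S for self-concordant links. Each specifies parameters $(\beta,R,\Gamma)$, a test set and an estimator.

**Algorithm 1 (AD-CVaR-RLHF).** Stop as soon as $K$ episodes have been played.

1. Set $\lambda=\beta^2/R^2$, $\chi=\beta/\Gamma$, $\epsilon_*=B/K+\beta\sqrt{d/(\alpha K)}$, $\epsilon=B$ and $\widehat r\equiv0$.
2. If $\epsilon<\epsilon_*$, go to step 6. Otherwise start a phase with an empty sample and $\Sigma=\lambda I$.
3. **Audit.** Form the test set and audit its elements. If all are accepted, go to step 5.
4. **Explore.** Execute the witness policy of a rejected vector. Set $u_k=\|z_k\|_{\Sigma^{-1}}$ and $w_k=\min\{1,\chi/u_k\}$. Store $(z_k,w_k,O_k)$, add $w_kz_kz_k^\top$ to $\Sigma$, and return to step 3.
5. **Estimate.** Compute $\widehat\theta$ from the phase's sample. Let $\widehat r(\tau)$ be $z(\tau)^\top\widehat\theta$ clipped to $[-B,B]$. Halve $\epsilon$ and return to step 2.
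6. **Commit.** In each remaining episode, execute a policy whose estimated gap $\widehat\Delta$, defined below, is at most $\epsilon$.

There are at most $1+\log_2K\le K$ phases. Since $\Sigma$ increases within a phase, every stored sample satisfies
$$w_i\|z_i\|_{\Sigma^{-1}}\le\chi.\tag{4}$$

### A. Why Audit the Design?

**Remark IV.1 (Hardness of optimism).** When $\Theta$ is the ball, the first confidence set of [1] is all of $\Theta$. Take one state, actions $\{0,1\}$ and a graph with $H$ vertices and $d$ edges. Let $\phi_h(a)$ be $a/\sqrt d$ times the $h$th column of the signed edge-vertex incidence matrix, and let $\tau_0$ always play $0$. Then $d\|z(\tau)\|_2^2$ is the size of the cut defined by $\tau$. The first optimistic planning call therefore solves MAX-CUT.

Examining one error vector at a time is tractable. Until Section VI, let $\widehat P=P^\star$ and $Y\equiv0$. Let $\widehat J(\pi)$ be the CVaR of $\widehat r$ under $(\widehat P,\pi)$, and put $\widehat\Delta(\pi)=\max\widehat J-\widehat J(\pi)$. With $c_0=10^6$, define
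$$\operatorname{Pen}(\pi,v)=\tfrac1\alpha\mathbb E_{\widehat P,\pi}\big[(|z^\top v|-\epsilon)^++Y\big],$$
$$\mathcal K=\big\{v:\ c_0\operatorname{Pen}(\pi,v)\le\widehat\Delta(\pi)+2\epsilon\ \text{ for all }\pi\big\}.$$
An *audit* of $v$ either accepts, in which case $v\in\mathcal K$, or rejects and returns a *witness* $\pi$ satisfying
$$c_0\operatorname{Pen}(\pi,v)\ge\widehat\Delta(\pi)+\epsilon.\tag{5}$$
The set $\mathcal K$ is closed, convex and symmetric. If nonempty, it contains the ball of radius $\epsilon$. Convexity is what allows polynomially many tests to certify the actual error.

### B. Estimators and Test Sets

Sums over $i$ run over the current phase.

**Variant G.** Set
$$\beta=16\sqrt{d\iota/\mathcal I},\qquad R=2B,\qquad\Gamma=R+4C/\kappa.$$
The test set is the ellipsoid $\{v:\|v\|_\Sigma\le\beta\}$. It is searched by an oracle with measurable tie-breaking, as in [1].

Let $\mathcal N\subset\Theta$ be a $\nu$-net with $\nu=\min\{B,\delta/K\}$ and $|\mathcal N|\le(1+2B/\nu)^d\le e^{d\iota}$. For $\theta,\theta'\in\mathcal N$, put $p_i=\sigma(z_i^\top\theta)$, $p_i'=\sigma(z_i^\top\theta')$ and
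$$\psi_i=\frac{\mathcal I\,(z_i^\top(\theta'-\theta))^2}{p_i'-p_i},\qquad T(\theta,\theta')=\sum_iw_i\psi_i\Big(O_i-\frac{p_i+p_i'}2\Big),$$
where $0/0=0$. The estimator is
$$\widehat\theta\in\arg\min_{\theta\in\mathcal N}\max_{\theta'\in\mathcal N}T(\theta,\theta').$$
Minimizing the worst antisymmetric test is the principle of $\rho$-estimation [13]. Our choice of $\psi_i$ makes the drift exactly quadratic, while its variance is controlled by $\mathcal I$ and its sensitivity to flips by $\kappa$.

**Variant S.** Set
$$\beta=48\iota\sqrt{D/\mathcal I},\qquad R=8B\sqrt{D\iota},\qquad\Gamma=R+2500\Big[\frac{\mu C}\kappa+\mu^2d\iota\Big(\frac1\kappa+\frac1{B\mathcal I}\Big)\Big].$$
An online Newton step [14] runs over all episodes from any $\bar\theta_1\in\Theta$:
$$\bar x_k=z_k^\top\bar\theta_k,\qquad g_k=\frac{O_k-\sigma(\bar x_k)}{\sigma'(\bar x_k)},\qquad\Lambda_k=\frac{8\mu}{B\kappa}I+\frac1{3\mu}\sum_{j\le k}z_jz_j^\top,$$
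$$\bar\theta_{k+1}=\arg\min_{\theta\in\Theta}\|\theta-\bar\theta_k-g_k\Lambda_k^{-1}z_k\|_{\Lambda_k}.$$
Its only purpose is to form $y_k=\bar x_k+g_k$, the working response of Fisher scoring. A related use of online predictions appears in [15]. The estimator is
$$\widehat\theta=\sum_iy_iq_i,\qquad q_i=w_i\Sigma^{-1}z_i.$$
With $n_0=\lceil K^3/\delta\rceil$, the test set consists of three kinds of vectors, with fresh draws at every audit:

- *Flips:* the vectors $\Gamma q_i$.
- *Noise:* $n_0$ draws of $\sum_i\zeta_iq_i$. The $\zeta_i$ are independent copies of $\zeta=\pm\min\{2/\kappa,\,2/\sqrt{\mathcal IU}\}$, with a fair sign and an independent uniform $U$ on $(0,1)$.
- *Ridge bias:* $n_0$ draws of $B\lambda\Sigma^{-1}G$, with $G\sim N(0,I_d)$.

### C. CVaR Planning for an Audit

We count real arithmetic operations, random draws and evaluations of $\sigma$ and $\sigma'$.

**Proposition IV.2 (Running time).** On the event of Lemma V.1 below, variant S runs in time polynomial in $d,H,S,A,K,B,1/\alpha,1/\kappa$ and $1/\delta$, plus one convex projection onto $\Theta$ per episode. This also holds for the extension in Section VI.

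## V. Regret Analysis with Known Transitions

The analysis certifies the estimation error, calibrates the estimated gaps, and then sums the cost of the witnesses. Appendix A contains the proofs.

**Lemma V.1 (Certified error).** For either variant, with probability at least $1-7\delta$:

(a) every test vector satisfies $|z(\tau)^\top v|\le\beta\|z(\tau)\|_{\Sigma^{-1}}\le R$ for all $\tau\in\mathcal T$;

(b) at the end of every phase, $\widehat\theta-\theta^\star\in4\mathcal K$, where $\mathcal K$ is the set of its last audit.

**Lemma V.2 (Gap calibration).** On this event, at every audit and every commit episode, all policies satisfy
$$\widehat\Delta(\pi)\le3\Delta(\pi)+20\epsilon,\qquad\Delta(\pi)\le5\widehat\Delta(\pi)+100\epsilon.\tag{6}$$

By (5) and (6), the regret of a witness is at most a constant times its penalty. The next lemma bounds the accumulated penalty.

**Lemma V.3 (Excess-width sum).** In every phase, $\sum_i(\beta u_i-\epsilon)^+\le4d\iota(\beta^2/\epsilon+\Gamma)$.

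**Theorem V.4 (Known-transition regret).** Suppose Assumptions III.1 and III.2 hold and $P^\star$ is known. With probability at least $1-8\delta$, variant G satisfies
$$\operatorname{Regret}(K)=\widetilde O\Big(d\sqrt{\frac K{\mathcal I\alpha}}+\frac{dC}{\kappa\alpha}+\frac{dB}\alpha\Big).\tag{7}$$
If Assumption III.3 also holds, then with the same probability variant S runs in polynomial time and satisfies
$$\operatorname{Regret}(K)=\widetilde O\Big(\sqrt{\frac{dDK}{\mathcal I\alpha}}+\frac{\mu dC}{\kappa\alpha}+\frac{d^2}\alpha\Big(\frac{\mu^2}\kappa+\frac{\mu^2}{B\mathcal I}+B\Big)\Big).\tag{8}$$

For $B,\mu=O(1)$, the minimum of $2BK$ and the last term of (8) is $O\big(d\sqrt{K/(\alpha\min\{\mathcal I,\kappa\})}\big)$, by $\min\{x,y\}\le\sqrt{xy}$. The efficient variant is therefore no worse than (1) for any $K$, up to logarithmic factors.

For the logistic link and $B\ge1$, we may take $\mathcal I=\kappa=\sigma'(B)$ and $\mu=B\le\log(1/\kappa)\le\iota$. The same calculation gives the following.

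**Corollary V.5 (Logistic link).** With probability at least $1-8\delta$, variant S satisfies
$$\operatorname{Regret}(K)=\widetilde O\Big(\min\Big\{K,\ d\sqrt{\frac K{\kappa\alpha}}+\frac{dC}{\kappa\alpha}\Big\}\Big).$$

If $1/(\kappa\alpha)>K$, any policy meets this bound. The rate is thus attainable in time polynomial in $d,H,S,A,K$ and $1/\delta$ alone.

## VI. Extension to Unknown Transition Kernels

Now $P^\star$ is unknown. As in [1], transitions are observed without corruption. Appendix B contains the proofs.

### A. Unknown-Transition Algorithm

Let $\widehat P_k$ be the empirical kernel before episode $k$, with unvisited rows uniform. Let $N_{k,h}(s,a)$ be the larger of one and the corresponding visit count. Define
$$F=2HB+R,\qquad\gamma_\epsilon=16\iota\Big(\frac{B^2}\epsilon+FS\Big),\qquad Y_{k,\epsilon}(\tau)=\min\Big\{F,\ \sum_h\frac{\gamma_\epsilon}{N_{k,h}(s_h,a_h)}\Big\}.$$
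Run Algorithm 1 with $\widehat P=\widehat P_k$ and $Y=Y_{k,\epsilon}$ before episode $k$, and add $B\sqrt{HSA/(\alpha K)}$ to $\epsilon_*$. No optimization over kernels is needed.

### B. Transition Error under CVaR

The next two lemmas hold on a common event of probability at least $1-2\delta$, simultaneously for all $k$, all $\epsilon\in(0,B]$ and all $\pi$.

**Lemma VI.1 (Change of kernel).** If $f:\mathcal T\to[0,F]$ and $\{P,Q\}=\{P^\star,\widehat P_k\}$, then
$$\mathbb E_{P,\pi}f\le2\mathbb E_{Q,\pi}f+48\min\{\mathbb E_{P,\pi}Y_{k,\epsilon},\ \mathbb E_{Q,\pi}Y_{k,\epsilon}\}.$$

**Lemma VI.2 (Relative CVaR simulation).** Let $J_k(\pi)$ be the CVaR of $r^\star$ under $(\widehat P_k,\pi)$, and let $y=\mathbb E_{P^\star,\pi}Y_{k,\epsilon}$. Then
$$\tfrac14\Delta(\pi)-\tfrac\epsilon2-\tfrac{146y}\alpha\ \le\ J^\star-J_k(\pi)\ \le\ \tfrac94\Delta(\pi)+\tfrac\epsilon2+\tfrac{146y}\alpha.$$

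Constant-factor accuracy in the gaps is all that (6) requires.

**Theorem VI.3 (Unknown-transition regret).** With probability at least $1-11\delta$, each of (7) and (8) holds under its link assumptions after adding
$$\widetilde O\Big(B\sqrt{\frac{HSAK}\alpha}+\frac{BH^2S^2A}\alpha\Big).$$

Combined with the cap $2BK$, this cost is $\widetilde O(BHS\sqrt{AK/\alpha})$ for every $K$. Up to logarithms, it improves the transition term of [1] by a factor of at least $1/\sqrt\alpha$, and by $\sqrt{HS/\alpha}$ for large $K$.

## VII. Lower Bounds

Fix $B$, a link satisfying Assumption III.2 on $[-B,B]$, and an interval $[x_0,x_0+\rho]\subset[0,B]$ with $\rho>0$. On this interval, let $\bar\kappa=\sup\sigma'$ and $\bar{\mathcal I}=\bar\kappa^2/\min\sigma(1-\sigma)$.

**Theorem VII.1 (Minimax lower bounds).** There is an absolute constant $c>0$ such that the following hold for every learner and all $K,C,\alpha$.

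(a) If $d\ge4$ and $H\ge2$, there are an instance with a known kernel, $S=3$ and $A\le d$, and an adversary, such that
$$\mathbb E\operatorname{Regret}(K)\ge c\min\Big\{\rho K,\ \sqrt{\frac{dDK}{\bar{\mathcal I}\alpha}}+\frac{d(C+1)}{\bar\kappa\alpha}\Big\}.$$

(b) If $S\ge6$, $A\ge2$ and $H\ge4\log_2S$, there is an instance with a known reward and an unknown kernel such that
$$\mathbb E\operatorname{Regret}(K)\ge cB\min\{K,\sqrt{HSAK/\alpha}\}.$$

Let $\sigma$ be continuously differentiable, and let $\kappa$ and $\mathcal I$ be the minima over $[-B,B]$. By symmetry and continuity, one short interval has $\bar\kappa\le2\kappa$ and another has $\bar{\mathcal I}\le2\mathcal I$. Hence (7) is optimal up to logarithms for each such link, when $H\ge d$ and $K$ is large enough that $\rho K$ does not determine the minimum. The $\sqrt K$ term of (8) is optimal for every $H\ge2$.

For the logistic link with $B\ge1$, the interval $[B-1,B]$ gives $\rho=1$, $\bar\kappa\le e\kappa$ and $\bar{\mathcal I}\le e^2\kappa$. Corollary V.5 is therefore optimal up to logarithms for all $K$ and $C$ when $H\ge d\ge4$.

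## VIII. Conclusion

We have separated the roles of Fisher information and slope in corrupted CVaR-RLHF, removed the planning oracle for self-concordant links, and determined the leading cost of unknown transitions. Some limitations remain. Variant G is not efficient. We do not claim that the factor $\mu$, the $d^2$ term in (8) or the $H^2S^2A$ term is necessary. The numerical constants are large and have not been optimized.

## Appendix A. Proofs for Known Transitions

### A. Proof of Proposition IV.2

By (2), $\widehat J(\pi)+c_0\operatorname{Pen}(\pi,v)$ is the maximum over $|b|\le B$ of the expectation of
$$b-\tfrac1\alpha(b-\widehat r)^++\tfrac{c_0}\alpha\big[(|z^\top v|-\epsilon)^++Y\big].$$
This expression depends on $b$ and on at most three sums over stages: $z^\top\widehat\theta$, $z^\top v$ and the sum inside $Y$. It is $(c_0/\alpha)$-Lipschitz in each of these four arguments.

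Round $b$ and all stage terms to a grid of mesh $\alpha\epsilon/(100c_0H)$. The expression changes by at most $\epsilon/25$. For each $b$, backward induction on the state augmented by the rounded partial sums solves the rounded problem exactly, as in [16].

The same procedure approximates $\max\widehat J$ and implements step 6. Subtracting the two values gives a number $f$ and a policy $\pi$. Both $c_0\operatorname{Pen}(\pi,v)-\widehat\Delta(\pi)$ and its maximum over policies lie within $\epsilon/2$ of $f$. Accept if $f\le3\epsilon/2$, and otherwise return $\pi$. This is a valid audit.

It remains to bound the grid size. Each centered stage feature equals $z(\tau)$ for a sequence that differs from $\tau_0$ at one stage. The stage terms of $z^\top v$ are therefore at most $R$ in absolute value. Those of $z^\top\widehat\theta$ are at most $K(B+1/\kappa)/\lambda$, where $\lambda\ge B^{-2}$. Those inside $Y$ may be capped at $F$. Since $\epsilon\ge B/(2K)$, the augmented state space has polynomial size. Finally, step 3 runs at most $2K$ times, with at most $K+2n_0$ vectors each time. ∎

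### B. Proof of Lemma V.1 for Variant G

Part (a) follows from Cauchy–Schwarz and $\beta/\sqrt\lambda=R$.

*Test weights.* Fix a pair of parameters and a sample. Write $e=z^\top(\theta'-\theta)$, with probabilities $p,p'$. Convexity of $\Theta$ makes all intermediate scores attainable, so
$$\sqrt{\mathcal I}\,|e|\le\Big|\int_p^{p'}\frac{dt}{\sqrt{t(1-t)}}\Big|\le\min\Big\{\frac{2|p'-p|}{\sqrt{p(1-p)}},\ 4\sqrt{|p'-p|}\Big\}.$$
For the first entry, concavity gives $t(1-t)\ge(1-s)p(1-p)$ at $t=p+s(p'-p)$. For the second, bound the integrand by $t^{-1/2}+(1-t)^{-1/2}$. Together with $|p'-p|\ge\kappa|e|$, this yields
$$|\psi|\le16,\qquad\psi^2p(1-p)\le4\mathcal Ie^2,\qquad|\psi|\le\mathcal I|e|/\kappa.\tag{9}$$

*Reduction to the net.* Choose $\theta^\circ\in\mathcal N$ within $\nu$ of $\theta^\star$, and put $L_k^\circ=\mathbf 1\{\omega_k\le\sigma(z_k^\top\theta^\circ)\}$. Since $\sigma'\le1$, we have $L_k^\circ=L_k$ for all $k$ with probability at least $1-K\nu\ge1-\delta$.

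*Noise and flips.* Consider the pair $(\theta^\circ,\theta')$. Put $s=\|\theta'-\theta^\circ\|_\Sigma$ and $Q=\sum_iw_ie_i^2$. Then $Q\ge s^2-4\lambda B^2=s^2-\beta^2$, and
$$T(\theta^\circ,\theta')=-\tfrac12\mathcal IQ+\sum_iw_i\psi_i(L_i^\circ-p_i)+\sum_iw_i\psi_i(O_i-L_i^\circ).$$
Apply (C2) with $t=1/16$ and $x=2d\iota$, using (9). With probability at least $1-\delta$, for all phases and all $\theta'\in\mathcal N$, the first sum is at most $\mathcal I(Q/4+\beta^2/8)$. By (4) and (9), the second sum is at most $\mathcal IC\chi s/\kappa\le\mathcal I\beta s/4$. Therefore
$$T(\theta^\circ,\theta')/\mathcal I\le-\tfrac14(s^2-\beta^2)+\tfrac18\beta^2+\tfrac14\beta s\le\tfrac12\beta^2-\tfrac18s^2.$$

*Parameter error.* Antisymmetry of $T$ and the definition of $\widehat\theta$ give
$$\tfrac18\|\widehat\theta-\theta^\circ\|_\Sigma^2-\tfrac12\beta^2\le T(\widehat\theta,\theta^\circ)/\mathcal I\le\max_{\theta'}T(\theta^\circ,\theta')/\mathcal I\le\tfrac12\beta^2.$$
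Also $\|\theta^\circ-\theta^\star\|_\Sigma^2\le\nu^2(\lambda+K)\le\beta^2/4+1\le\beta^2$. Hence $\|\widehat\theta-\theta^\star\|_\Sigma\le4\beta$. When the phase ends, $\mathcal K$ contains the whole test ellipsoid, which proves (b). ∎

### C. Two Auxiliary Lemmas

The first lemma shows that the nonlinearity of the link acts like a small additional corruption budget.

**Lemma A.1 (Linearization).** We can write $y_k=z_k^\top\theta^\star+\xi_k'+o_k$ with the following properties. Given the past and $\tau_k$, the variable $\xi_k'$ is centered, bounded by $1/\kappa$, and has variance at most $4/\mathcal I$. With probability at least $1-3\delta$, $\sum_{k\le K}|o_k|\le\Gamma$.

*Proof.* Let $\mathbb E_k$ condition on the past and $\tau_k$. Put $M=\mu/B$, $p_k=\sigma(z_k^\top\theta^\star)$, $\bar p_k=\sigma(\bar x_k)$ and
$$e_k=z_k^\top\theta^\star-\bar x_k,\quad m_k=\frac{p_k-\bar p_k}{\sigma'(\bar x_k)},\quad\xi_k=\frac{L_k-p_k}{\sigma'(\bar x_k)},\quad E_k=m_ke_k\ge0.$$
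The clean residual $g_k^\circ=m_k+\xi_k$ equals $g_k$ unless the label is flipped. Each of $g_k$, $g_k^\circ$, $\xi_k$ and $g_k-g_k^\circ$ is bounded in absolute value by $1/\kappa$.

*Curvature.* For $t$ between $\bar x_k$ and $z_k^\top\theta^\star$, self-concordance gives $|\sigma'(t)-\sigma'(\bar x_k)|\le M|p_k-\bar p_k|$. Integrating, and then using $|e_k|\le2B$, we obtain
$$|m_k-e_k|\le ME_k,\qquad e_k^2\le3\mu E_k,\qquad|m_k|\le2B+ME_k.\tag{10}$$
Moreover, $\mathbb E_k(L_k-\bar p_k)^2\le\bar p_k(1-\bar p_k)+|p_k-\bar p_k|$, so
$$\mathbb E_k\xi_k^2\le\mathbb E_k(g_k^\circ)^2\le1/\mathcal I+|m_k|/\kappa.\tag{11}$$

*Cumulative prediction error.* Put $\ell_k=\|z_k\|^2_{\Lambda_k^{-1}}\le\kappa/(8M)$. The log-determinant identity gives $\sum_k\ell_k\le3\mu d\iota$. Projection onto $\Theta$ is nonexpansive, so by (10),
$$\|\bar\theta_{k+1}-\theta^\star\|^2_{\Lambda_k}\le\|\bar\theta_k-\theta^\star\|^2_{\Lambda_{k-1}}+E_k-2g_ke_k+g_k^2\ell_k.$$
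Sum over $k$ and replace $g_k$ by $g_k^\circ$. Each flip costs at most $5B/\kappa$, and hence
$$\sum E_k\le\frac{32\mu B+5BC}\kappa-2\sum\xi_ke_k+\sum(g_k^\circ)^2\ell_k.$$

Let $\Upsilon=\mu(1/\mathcal I+B/\kappa)$. By (10) and (11), $|\xi_ke_k|\le2\Upsilon$ and $\mathbb E_k(\xi_ke_k)^2\le3\Upsilon E_k$. Thus (C2) with $t=1/(24\Upsilon)$ gives
$$-2\sum\xi_ke_k\le\tfrac14\sum E_k+48\Upsilon\iota.$$
Since $(g_k^\circ)^2\ell_k\le B/\kappa$, (C1) gives
$$\sum(g_k^\circ)^2\ell_k\le2\sum\ell_k\Big(\frac1{\mathcal I}+\frac{2B+ME_k}\kappa\Big)+\frac{2B\iota}\kappa\le\tfrac14\sum E_k+14\Upsilon d\iota.$$
With probability at least $1-2\delta$, it follows that
$$\sum E_k\le188\Upsilon d\iota+10BC/\kappa.\tag{12}$$

*Large-variance episodes.* Call $k$ *bad* if $M|e_k|>1/2$ and $p_k(1-p_k)>4\bar p_k(1-\bar p_k)$. This is decided before $L_k$ is drawn. Set $\xi_k'=0$ on bad episodes and $\xi_k'=\xi_k$ otherwise.

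If $M|e_k|\le1/2$, the slopes at the two scores differ by a factor of at most two. So on every episode that is not bad, $\mathbb E_k\xi_k^2\le4/\mathcal I$. On a bad episode, $p_k(1-p_k)\le\frac43|p_k-\bar p_k|$, and therefore $\mathbb E_k|\xi_k|\le\frac83|m_k|\le6ME_k$.

The remainder is $o_k=(m_k-e_k)+(\xi_k-\xi_k')+(g_k-g_k^\circ)$. One more application of (C1) gives
$$\sum|o_k|\le13M\sum E_k+(C+2\iota)/\kappa.$$
By (12), this is at most $\Gamma$. ∎

**Lemma A.2 (Dominating noise).** If $\xi$ is centered, $|\xi|\le1/\kappa$ and $\mathbb E\xi^2\le4/\mathcal I$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\zeta)$ for every convex $\varphi:\mathbb R\to\mathbb R$.

*Proof.* The means agree, so it suffices to show $\mathbb E(\xi-t)^+\le\mathbb E(\zeta-t)^+$ for all $t$ [21, Theorem 3.A.1]. Replacing $\xi$ by $-\xi$ reduces this to $t\ge0$.

Put $s=2/\sqrt{\mathcal I}$ and $b=1/\kappa$, so that $s\le b$. For $t\le b$,
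$$\mathbb E(\zeta-t)^+=\tfrac12\int_t^{2b}\min\{1,s^2/u^2\}\,du.$$
If $s\le t\le b$, this is at least $s^2/(4t)$, while $(\xi-t)^+\le\xi^2/(4t)$. If $t\le s$, it is at least $3s/4-t/2$, while
$$\mathbb E(\xi-t)^+=\tfrac12(\mathbb E|\xi-t|-t)\le\tfrac12(\sqrt2s-t).$$
If $t>b$, then $(\xi-t)^+=0$. ∎

### D. Proof of Lemma V.1 for Variant S

Index audits by their phase and by the current sample size $n$. There are at most $K^2$ such pairs.

*Widths.* By (4), $\|\Gamma q_i\|_\Sigma\le\beta$, which handles the flip tests.

For the random tests, fix $a$ with $\|a\|_{\Sigma^{-1}}=1$. Then $\sum_i(a^\top q_i)^2\le1$ and $|a^\top q_i|\le\chi$. Also
$$\mathbb E\zeta^2=\tfrac4{\mathcal I}\big(1+2\log(\sqrt{\mathcal I}/\kappa)\big)\le12\iota/\mathcal I.$$
By (C3) with $x=6D\iota$, outside an event of probability $2e^{-x}$, a noise test satisfies
$$|a^\top v|\le12\iota\sqrt{D/\mathcal I}+8D\iota\chi/\kappa\le\beta/2.$$
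For a ridge test, $a^\top v$ is Gaussian with variance at most $B^2\lambda$. With the same probability, $|a^\top v|\le B\sqrt{2\lambda x}\le\beta/2$.

If $D=d$, let $a$ range over a $1/2$-net of the unit sphere of $\|\cdot\|_{\Sigma^{-1}}$, of size at most $5^d$. This gives $\|v\|_\Sigma\le\beta$. Otherwise, let $a$ range over the at most $(SA)^H$ normalized nonzero trajectory features. Either family has at most $e^{D\iota}$ elements, and there are at most $4K^5/\delta$ random tests. A union bound proves (a) with probability at least $1-\delta$.

*Error decomposition.* Lemma A.1 gives
$$\widehat\theta-\theta^\star=\sum_io_iq_i+\sum_i\xi_i'q_i-\lambda\Sigma^{-1}\theta^\star.\tag{13}$$
When the phase ends, all vectors $\pm\Gamma q_i$ lie in $\mathcal K$. By convexity, so does the first sum, on the event of Lemma A.1.

*Conditioning.* Fix an audit. Let $\mathcal G$ contain the full history before its phase, the first $n$ trajectories of the phase, and the earlier test draws.

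Within a phase, policies do not depend on that phase's labels. Given the history before the phase, these trajectories and draws are therefore independent of the phase's variables $\omega_i$ and of the adversary's fresh randomness. Consequently, given $\mathcal G$:

- the set $\mathcal K$ and the vectors $q_i$ are fixed;
- the $\xi_i'$ remain martingale differences with the bounds of Lemma A.1;
- the new test draws are independent of the $\xi_i'$.

We may assume that $\mathcal K$ is nonempty and contains every $\Gamma q_i$, since otherwise the phase cannot end at this audit. Its gauge $\|\cdot\|_{\mathcal K}$ is then a finite seminorm.

*Noise.* Replace $\xi_n',\xi_{n-1}',\dots,\xi_1'$ in turn by independent copies of $\zeta$, applying Lemma A.2 conditionally at each step. This gives
$$\mathbb E\Big[\Big(\big\|\textstyle\sum\xi_i'q_i\big\|_{\mathcal K}-1\Big)^+\,\Big|\,\mathcal G\Big]\le\mathbb E\Big[\Big(\big\|\sum\zeta_iq_i\big\|_{\mathcal K}-1\Big)^+\,\Big|\,\mathcal G\Big]\le Kp,$$
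where $p=\Pr(\sum\zeta_iq_i\notin\mathcal K\mid\mathcal G)$. The last step uses $|\zeta_i|\le2/\kappa\le\Gamma$.

By Markov's inequality, the second sum in (13) lies outside $2\mathcal K$ with probability at most $Kp$. Independently, all noise tests pass with probability at most $(1-p)^{n_0}$. Both happen with probability at most $Kp(1-p)^{n_0}\le K/n_0\le\delta/K^2$.

*Ridge bias.* Suppose $\lambda\Sigma^{-1}\theta^\star\notin\mathcal K$. By separation, some vector $a$ satisfies $|a^\top v|\le1$ on $\mathcal K$ and $a^\top\lambda\Sigma^{-1}\theta^\star>1$. Since $\|\theta^\star\|_2\le B$, the Gaussian variable $a^\top B\lambda\Sigma^{-1}G$ has variance at least one. All ridge tests then pass with probability at most $0.7^{n_0}\le2/n_0\le2\delta/K^2$.

A union bound over audits places (13) in $\mathcal K+2\mathcal K+\mathcal K=4\mathcal K$. The total failure probability is at most $7\delta$. ∎

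### E. Proof of Lemma V.2

We use induction over phases. When $\epsilon=B$, (6) holds because both gaps lie in $[0,2B]$.

Suppose (6) holds in a phase of accuracy $\epsilon$. Let primes denote the updated estimates, and put
$$\operatorname{ex}(\tau)=(|\widehat r'(\tau)-r^\star(\tau)|-4\epsilon)^+,\qquad Z(\pi)=(3\Delta(\pi)+22\epsilon)/c_0.$$
Clipping cannot increase the reward error. Lemma V.1(b), the definition of $\mathcal K$ and (6) therefore give, at the last audit,
$$\mathbb E_{\widehat P,\pi}\big[\tfrac14\operatorname{ex}+Y\big]\le\alpha Z(\pi)\quad\text{for all }\pi.\tag{14}$$
For known transitions, (3) yields $|\widehat J'-J|\le4\epsilon+4Z$. In particular,
$$\tfrac15\Delta(\pi)-5\epsilon\le J^\star-\widehat J'(\pi)\le3\Delta(\pi)+5\epsilon.\tag{15}$$
Minimizing over $\pi$ shows that $|J^\star-\max\widehat J'|\le5\epsilon$. Hence $\widehat\Delta'\le3\Delta+10\epsilon$ and $\Delta\le5\widehat\Delta'+50\epsilon$. This is (6) at accuracy $\epsilon/2$. ∎

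### F. Proof of Lemma V.3

If $w_i=1$, then $(\beta u_i-\epsilon)^+\le\beta^2w_iu_i^2/\epsilon$. Otherwise, $\beta u_i=\Gamma w_iu_i^2$.

In both cases, $w_iu_i^2\le\chi/\sqrt\lambda=R/\Gamma\le1$. Each update multiplies $\det\Sigma$ by $1+w_iu_i^2$. Since $\lambda\ge B^{-2}$ in both variants,
$$\sum_iw_iu_i^2\le2\log\det(\Sigma/\lambda)\le2d\log(1+KB^2)\le4d\iota.$$
Combining the two estimates proves the claim. ∎

### G. Proof of Theorem V.4

Let $X_k=(\beta u_k-\epsilon)^+\in[0,R]$ in exploration episodes, and $X_k=0$ otherwise. Let $\mathbb E_k$ condition on everything up to the choice of $\pi_k$. By (5), (6) and Lemma V.1(a), an exploration episode with rejected vector $v_k$ satisfies
$$\Delta(\pi_k)\le100c_0\operatorname{Pen}(\pi_k,v_k)\le100c_0\,\mathbb E_kX_k/\alpha.\tag{16}$$
There are $O(\iota)$ phases, and the sum of $1/\epsilon$ over them is at most $2/\epsilon_*$. By (6), each commit episode costs at most $105\epsilon_*$. Thus (C1) and Lemma V.3 give
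$$\operatorname{Regret}(K)=\widetilde O\Big(\frac{d\beta^2}{\alpha\epsilon_*}+\frac{d\Gamma}\alpha+K\epsilon_*\Big)=\widetilde O\Big(\beta\sqrt{\frac{dK}\alpha}+\frac{d\Gamma}\alpha\Big).$$
Substituting the two choices of $(\beta,\Gamma)$ proves (7) and (8). ∎

## Appendix B. Proofs for Unknown Transitions

Couple each transition row to an independent stack of samples, so that concentration can be applied at every fixed visit count.

### A. Proof of Lemma VI.1

*Rows.* Let $\eta(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2\le\frac12\mathrm{KL}(p\|q)$. The method of types [22, Theorem 11.2.1] gives
$$\Pr\big(n\,\mathrm{KL}(\widehat p_n\|p)>x\big)\le(n+1)^Se^{-x}.$$
Take $x=2S\iota$. With probability at least $1-\delta$, every empirical row is within $\eta$-distance $S\iota/N_{k,h}(s,a)$ of the true row.

Let $\eta_h$ denote this distance for the row visited at stage $h$. Then
$$F\min\{1,\textstyle\sum_h\eta_h\}\le Y_{k,\epsilon}.\tag{17}$$

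*Trajectories.* We prove a truncated form of Hellinger subadditivity; see [17], [18] for the usual form. Work under $(P,\pi)$, and put
$$E=\mathbb E\min\{1,\textstyle\sum_h\eta_h\},\qquad\Xi_h=\prod_{j\le h}\sqrt{\dfrac{Q_j(s_{j+1}\mid s_j,a_j)}{P_j(s_{j+1}\mid s_j,a_j)}}.$$
Given the trajectory through $a_{h+1}$, the mean of $\Xi_{h+1}$ is $\Xi_h(1-\eta_{h+1})$. The process $\Xi_h^2$ is a supermartingale. The $\eta$-distance between the two trajectory laws is $\bar\eta=1-\mathbb E\Xi_H$.

Let $T$ be the first $h\ge0$ at which $\Xi_h>2$, or $\sum_{j\le h+1}\eta_j>1$, or $h=H$. Then
$$1-\mathbb E\Xi_T=\mathbb E\sum_{h<T}\Xi_h\eta_{h+1}\le2E,\qquad\mathbb E(\Xi_T-1)^2\le2-2\mathbb E\Xi_T\le4E.$$
Since $x\le2(x-1)^2$ for $x\ge2$,
$$\mathbb E[\Xi_T-\Xi_H]\le\mathbb E[\Xi_T;T<H]\le2\mathbb E(\Xi_T-1)^2+2\Pr(\textstyle\sum_h\eta_h>1)\le10E.$$
Hence $\bar\eta\le12E$. The same holds with $P$ and $Q$ exchanged.

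*Expectations.* The triangle inequality in $\ell_2$ gives $\sqrt{\mathbb E_{P,\pi}f}\le\sqrt{\mathbb E_{Q,\pi}f}+\sqrt{2F\bar\eta}$. Thus $\mathbb E_{P,\pi}f\le2\mathbb E_{Q,\pi}f+4F\bar\eta$, and (17) completes the proof. ∎

### B. Proof of Lemma VI.2

*Concentration.* Let $r^\star_h$ be the centered stage rewards, and define
$$V_h(s,b)=\min_\pi\mathbb E_{P^\star,\pi}\Big[\Big(b-\sum_{t\ge h}r^\star_t\Big)^+\,\Big|\,s_h=s\Big].$$
These functions are deterministic and 1-Lipschitz in $b$. Splicing with $\tau_0$ shows that all prefix and suffix returns lie in $[-B,B]$. Hence $0\le V_h(s,b)\le3B$ for $|b|\le2B$.

Apply (C3) with $x=2\iota$ to every row, every count, and every $b$ in a grid of mesh $B/K$. Extend to the other $b$ by the Lipschitz property. With probability at least $1-\delta$, for all rows and all $|b|\le2B$,
$$|(\widehat P_{k,h}-P_h^\star)V_{h+1}(\cdot,b)|\le2\sqrt{\frac{\iota\operatorname{Var}_{P_h^\star}V_{h+1}(\cdot,b)}{N_{k,h}}}+\frac{8B\iota}{N_{k,h}}.\tag{18}$$

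*Decomposition.* Fix $\pi$ and $|b|\le B$. Along a trajectory, evaluate $V_h$ at $(s_h,\,b-\sum_{t<h}r^\star_t)$. These values, and those at all possible next states, lie in $[0,2B]$. The terminal value is $f=(b-r^\star)^+$. Define
$$\operatorname{Adv}=\sum_h(P_h^\star V_{h+1}-V_h),\quad\operatorname{Err}=\sum_h(\widehat P_{k,h}-P_h^\star)V_{h+1},\quad W=\sum_h\operatorname{Var}_{P_h^\star}V_{h+1}.$$
Bellman optimality makes every term of $\operatorname{Adv}$ nonnegative. Also $\operatorname{Adv}\le F$, $|\operatorname{Err}|\le F$ and $W\le HB^2$.

Write $\mathbb E$ and $\widehat{\mathbb E}$ for expectation under the true and empirical kernels. Put $\Delta^0_b=J^\star-b+V_1(s_1,b)/\alpha\ge0$. Telescoping gives
$$\Delta_b:=J^\star-b+\tfrac1\alpha\mathbb Ef=\Delta_b^0+\tfrac1\alpha\mathbb E\operatorname{Adv},$$
$$\Delta_b':=J^\star-b+\tfrac1\alpha\widehat{\mathbb E}f=\Delta_b^0+\tfrac1\alpha\widehat{\mathbb E}[\operatorname{Adv}+\operatorname{Err}].$$

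*Variance.* Since $P_h^\star V_{h+1}\ge V_h\ge0$,
$$\mathbb EW\le\sum_h\mathbb E[V_{h+1}^2-V_h^2]\le\mathbb Ef^2\le2B\,\mathbb Ef\le2B\alpha(2B+\Delta_b).$$
Put $t=\epsilon/(16B^2)$. By (18) and the arithmetic–geometric mean inequality, $|\operatorname{Err}|\le tW+Y_{k,\epsilon}$. Both summands lie in $[0,F]$, so Lemma VI.1 gives
$$\widehat{\mathbb E}|\operatorname{Err}|\le2t\,\mathbb EW+98y\le\alpha(\epsilon/2+\Delta_b/4)+98y.$$
The same lemma gives
$$\tfrac12\mathbb E\operatorname{Adv}-24y\le\widehat{\mathbb E}\operatorname{Adv}\le2\mathbb E\operatorname{Adv}+48y.$$
Therefore
$$\tfrac14\Delta_b-\tfrac\epsilon2-\tfrac{146y}\alpha\le\Delta_b'\le\tfrac94\Delta_b+\tfrac\epsilon2+\tfrac{146y}\alpha.$$
Minimizing over $b$ and using (2) proves the lemma. ∎

### C. Proof of Theorem VI.3

Lemma V.1 still holds, because $\widehat P_k$ and $Y_{k,\epsilon}$ depend on trajectories and not on the current phase's labels. Lemma V.3 is pathwise.

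*Gap calibration.* It suffices to derive (15) from (14). Suppose a phase of accuracy $\epsilon$ ends just before episode $k$. Fix $\pi$ and write $Z=Z(\pi)$. By (14) and Lemma VI.1,
$$\mathbb E_{P^\star,\pi}\operatorname{ex}\le56\alpha Z,\qquad\mathbb E_{P^\star,\pi}Y_{k,\epsilon}\le50\alpha Z.$$
For every $k'\ge k$, we have $Y_{k',\epsilon}\le Y_{k,\epsilon}$. A second use of Lemma VI.1 gives $\mathbb E_{\widehat P_{k'},\pi}\operatorname{ex}\le2512\alpha Z$.

Now combine (3) with Lemma VI.2 at time $k'$. This places $J^\star-\widehat J'(\pi)$ between $\Delta/4$ and $9\Delta/4$, up to an error of at most
$$4.5\epsilon+(146\cdot50+2512)Z\le4.72\epsilon+0.03\Delta.$$
Thus (15) holds, and (6) follows as before.

*Summation.* Since $0\le(\beta\|z\|_{\Sigma^{-1}}-\epsilon)^+\le R\le F$, Lemma VI.1 replaces (16) by
$$\Delta(\pi_k)\le\frac{100c_0}\alpha\,\mathbb E_k\big[2X_k+98Y_{k,\epsilon}(\tau_k)\big].$$
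Each row contributes at most $2+\log K$ to the sum of reciprocal counts. The realized values of $Y$ in one phase therefore sum to at most $\gamma_\epsilon HSA(2+\log K)$.

Apply (C1) to $X$ and to $Y$, and add the commit episodes. We obtain
$$\operatorname{Regret}(K)=\widetilde O\Big(\frac{d\beta^2+B^2HSA}{\alpha\epsilon_*}+\frac{d\Gamma+FHS^2A}\alpha+K\epsilon_*\Big).$$
In both variants, $F=\widetilde O(HB)$. Substituting $\epsilon_*$ proves the theorem. ∎

## Appendix C. Proof of Theorem VII.1

We place three standard constructions behind an event of probability $\alpha$: a multi-task bandit [20], the masking attack of [6], and the waiting-state MDP of [19].

### A. Known Transitions

*Instances.* Fix $1\le m\le H-1$ and $n\ge2$ with $m(n+1)<d$. The actions are $0,\dots,n$. The states are *risky*, *safe* and *idle*, and the episode starts in risky.

At stage 1, action $0$ leads to idle. Every other action leads to risky with probability $\alpha$ and to safe otherwise. The state never changes afterwards. The reference trajectory always plays $0$.

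Take orthonormal vectors $f_0$ and $f_{j,a}$, for $1\le j\le m$ and $0\le a\le n$. The only nonzero features are the following.

- A nonzero action at stage 1 has feature $\sqrt{x_0/B}\,f_0$.
- At stage $j+1$, a nonzero action $a$ in risky has feature $\sqrt{\rho/(Bm)}\,f_{j,a}$.
- At stage $j+1$, every action in safe has feature $\sqrt{\rho/(Bm)}\,f_{j,0}$.

Thus $\|z\|_2^2\le(x_0+\rho)/B\le1$. For $a^\star\in\{1,\dots,n\}^m$ and $0<\varepsilon\le\rho/(2m)$, let
$$\theta_{a^\star}=\sqrt{x_0B}\,f_0+\varepsilon\sqrt{Bm/\rho}\sum_j(f_{j,0}+f_{j,a_j^\star}).$$
Its norm is at most $B$, and we take $\Theta$ to be the ball. Every feasible return outside idle lies in $[x_0,x_0+\rho]$, and $J^\star=x_0+m\varepsilon$.

Let $\Pi_{j,a}$ be $1/\alpha$ times the probability under $\pi_k$ of playing $a$ in risky at stage $j+1$, averaged over episodes. Then $\sum_a\Pi_{j,a}\le1$. Draw the first transition's coin independently of the action, and in (2) put weight $1/\alpha$ on its risky outcome. This gives
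$$\operatorname{Regret}(K)\ge K\varepsilon\sum_j(1-\Pi_{j,a_j^\star}).\tag{19}$$

*Label noise.* Use no corruption. Fix $j$ and the other coordinates of $a^\star$. Let $\mathbb P_a$ be the law of the interaction when $a_j^\star=a$, and let $\mathbb P_0$ be the law when the term $f_{j,a_j^\star}$ is deleted.

The Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\alpha K\bar{\mathcal I}\varepsilon^2\,\mathbb E_0\Pi_{j,a}.$$
By the Pinsker and Jensen inequalities,
$$\frac1n\sum_{a=1}^n\mathbb E_a\Pi_{j,a}\le\frac1n+\sqrt{\frac{\alpha K\bar{\mathcal I}\varepsilon^2}{2n}}.\tag{20}$$
For $\varepsilon=\min\{\rho/(2m),\sqrt{n/(8\alpha K\bar{\mathcal I})}\}$, the right side is at most $3/4$. By (19), the regret averaged over $a^\star$ is at least $mK\varepsilon/4$.

Choose $m=\min\{H-1,\lfloor(d-1)/3\rfloor\}$ and $n=\lfloor(d-1)/m\rfloor-1$. Then $m^2n=\Omega(dD)$, and the regret is $\Omega\big(\min\{\rho K,\sqrt{dDK/(\bar{\mathcal I}\alpha)}\}\big)$.

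*Label flips.* Take $m=1$, $n=d-2$ and $\varepsilon=\rho/2$. When $a^\star$ is played in risky at stage 2, the adversary changes a clean $1$ to $0$ with probability $1-\sigma(x_0)/\sigma(x_0+\varepsilon)$, as long as its budget lasts.

Couple this run with the uncorrupted run under $\mathbb P_0$. A flip is needed exactly when $a^\star$ is so played and $\omega_k\in(\sigma(x_0),\sigma(x_0+\varepsilon)]$. The two runs agree until the $(C+1)$st such event.

Let $T=\min\{K,\lceil n(C+1)/(4\alpha\bar\kappa\varepsilon)\rceil\}$. Under $\mathbb P_0$, the expected number of these events in the first $T-1$ episodes, summed over $a^\star$, is at most $\alpha(T-1)\bar\kappa\varepsilon$. By Markov's inequality, the runs separate before episode $T$ with probability at most $1/4$, averaged over $a^\star$.

Applying (19) to the first $T$ episodes gives average regret at least
$$T\varepsilon\Big(1-\frac1n-\frac14\Big)=\Omega\Big(\min\Big\{\rho K,\frac{d(C+1)}{\bar\kappa\alpha}\Big\}\Big).$$
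Taking the harder of the two families proves (a).

### B. Unknown Transitions

Use an initial waiting state, absorbing good and bad states, and the largest complete binary tree that fits in the remaining states. It has $2^t\ge S/6$ leaves.

The first transition stays in the waiting state with probability $\alpha$ and moves to good otherwise. From then on, the learner may keep waiting or enter the tree, whose transitions are deterministic. From a leaf, each action leads to good with probability $1/2$ and to bad otherwise. For one special triple of stage, leaf and action, that probability is $1/2+\varepsilon$, where $\varepsilon\le1/4$. The special stage ranges over $t+3,\dots,H-1$, so there are $n\ge HSA/12$ candidate triples.

The return is $B$ if the state at stage $H$ is good, and zero otherwise. This is a linear reward with $d=1$, $\Theta=\{B\}$ and a reference that always waits. Given the trajectory, the label carries no further information.

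The return is zero with probability at most $\alpha$. Its CVaR is therefore $B$ times the probability of being in good at stage $H$, given that the first transition stayed in the waiting state. Hence (19) holds with a single summand, with triples in place of actions and $B\varepsilon$ in place of $\varepsilon$.

One visit to the special triple contributes at most $6\varepsilon^2$ to the divergence, so (20) holds with $6$ in place of $\bar{\mathcal I}$. Choosing $\varepsilon=\min\{1/4,\sqrt{n/(48\alpha K)}\}$ proves (b). ∎
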